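# Forgetting the Root: KerGNNs Can Need Exponential Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel graph neural network (KerGNN) updates a node by comparing its one-hop subgraph with trainable graph filters through a random walk kernel. With enough layers, these networks are expected to exceed the Weisfeiler-Leman (1-WL) test. We determine how many layers are enough on bounded-degree graphs, for the published update rule, in which the center of the subgraph is not marked. We construct undirected $n$-node graphs with two labels and bounded degree that a KerGNN distinguishes, but only after $2^{\Omega(n)}$ layers. The bound holds for every walk length $P\ge1$, every number and size of filters, and arbitrary node-wise maps between layers. It holds even for pairs that 1-WL distinguishes in one round. With node-wise maps allowed, we prove a matching $2^{O(n)}$ upper bound for bounded degree. We also show that, for fixed $P$, deciding whether some KerGNN distinguishes two graphs is PSPACE-complete. Finally, we give a labeled 11-node pair that 1-WL distinguishes and no KerGNN does.

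---

Expressivity theorems for graph neural networks (GNNs) usually ask for sufficiently many layers. For message passing networks this condition is mild. Their power is that of 1-WL (Xu et al. 2019; Morris et al. 2019), which refines a partition of the nodes and therefore stops after linearly many rounds.

Feng et al. (2022) proposed KerGNNs to go beyond 1-WL. Their Theorem 1 shows that a sufficiently deep network exceeds 1-WL if it injectively combines a node's previous feature with the random walk features of its subgraph. They then argue that the KerGNN layer is of this form. However, the layer in their Algorithm 1 receives only the subgraph. The center, or *root*, belongs to the subgraph, but nothing marks it. The difference looks harmless, because the root is adjacent to every other node there.

In this paper, we show that the difference changes the worst-case depth from linear to exponential. Walk counts can fail to reveal the color of the root, so a node can forget its own color. We arrange for colors to be created and erased in a controlled way, which forces the network to simulate a space-bounded computation. No choice of parameters lets it skip steps. **Our main contributions** are the following.

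1. We prove that KerGNNs need $2^{\Omega(n)}$ layers on some bounded-degree graphs with two labels, and that $2^{O(n)}$ layers suffice for bounded degree when node-wise maps are allowed (Theorems 1 and 2).
2. We prove that distinguishability by such networks is PSPACE-complete for every fixed walk length $P\ge1$ (Theorem 3).
3. We show that KerGNNs and 1-WL are incomparable on labeled graphs (Proposition 1 and Theorem 1). Theorem 1 of Feng et al. is not contradicted, but it does not apply to their Algorithm 1.

All results concern untruncated one-hop subgraphs and exact arithmetic. The constants in the construction are large, and we have not optimized them.

## Related Work

### Expressivity and Depth

Color refinement can take $n-1$ rounds (Kiefer and McKay 2020), and 2-WL takes $O(n)$ rounds (Döring and Neuen 2026). For $k$-WL, Grohe et al. (2023) proved an $\Omega(n^{k/2})$ lower bound, which has recently been improved (arXiv:2612.37711). These procedures only refine their colorings, so for fixed $k$ they stop in polynomial time. We know of no earlier superpolynomial depth bound for a one-hop architecture on undirected graphs.

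### Graph Kernels inside GNNs

Nikolentzos and Vazirgiannis (2020) compared whole graphs with trainable hidden graphs. Feng et al. (2022) and Cosmo et al. (2021) obtained multi-layer models by using subgraphs. Cosmo et al. argue that their model matches 1-WL when it uses the WL kernel, a case our results do not concern. Lee, Zhao, and Akoglu (2024) observed that the usual matrix formula for the random walk kernel compares only the endpoints of walks. We treat both that kernel and the one that compares every node.

### Forgetful Dynamics and Parity Gadgets

Kuusisto and Reiter (2017) studied automata on directed graphs whose nodes cannot read their own state. There, forgetting is part of the model. Here, every node belongs to its own input, and the graph has to cause the forgetting.

Our parity gadgets descend from Cai, Fürer, and Immerman (1992). The closest technique is that of Grohe (1999), who used such gadgets to simulate monotone circuits and obtain P-completeness. Our new ingredient erases a gate after use, so that it can be used again. Our upper bound uses an energy argument in the spirit of Goles and Olivos (1980).

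## Background: Random Walk Kernels

Input graphs are finite, simple, undirected and node-labeled. Let $N[v]$ consist of $v$ and its neighbors, and let $G_v$ be the subgraph induced by $N[v]$.

A *graph filter* $H$ has a real symmetric $m\times m$ adjacency matrix $A_H$ and attribute vectors $w_1,\dots,w_m$. Fix $P\ge1$ and weights $\lambda_0,\dots,\lambda_P>0$. For a graph $F$ with node features $\phi$, define

$$
K(F,H)=\sum_{p=0}^P\lambda_p\sum_{\text{walks }u_0\dots u_p\text{ in }F}\ \sum_{h\in[m]^{p+1}}\kappa(u,h)\prod_{j=1}^p(A_H)_{h_{j-1}h_j}.
$$

Feng et al. give two versions of $\kappa$:

- Their recursive definition yields the *full kernel*, $\kappa=\prod_{j=0}^p\langle\phi(u_j),w_{h_j}\rangle$.
- Their formula $\mathbf s^TA_\times^p\mathbf s$ yields the *endpoint kernel*, $\kappa=\langle\phi(u_0),w_{h_0}\rangle\langle\phi(u_p),w_{h_p}\rangle$.

We do not consider their variant with a separate trainable weight for each pair of nodes.

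**Definition 1** (KerGNN). *Let $\phi_0(v)$ be the one-hot label of $v$. Layer $t$ computes*

$$
\phi_t(v)=\psi_t\big(K(G_v,H_{t,1}),\dots,K(G_v,H_{t,d_t})\big),
$$

*where $G_v$ carries the features $\phi_{t-1}$ and $\psi_t$ is an arbitrary map. The network is* plain *if every $\psi_t$ is the identity. An $L$-layer network* distinguishes *two graphs if $\sum_v\phi_t(v)$ differs between them for some $0\le t\le L$.*

Plain networks are those of Algorithm 1 of Feng et al., with their concatenated sum readout.

The *walk profile* of a colored graph records, for every sequence of colors, the number of walks with that sequence. The *kernel profile* is the part used by the kernel. It keeps only lengths $p\le P$, and for the endpoint kernel it groups the walks of each length by their two end colors.

Given $G$ and $G'$, we color their disjoint union as follows. Let $c_0$ be the labeling, and let $c_{t+1}(v)$ be the kernel profile of the subgraph of $v$ colored by $c_t$.

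**Lemma 1.** *The least depth of a KerGNN that distinguishes $G$ and $G'$ is the least $t$ for which their histograms of $c_t$ differ. If there is no such $t$, no KerGNN distinguishes them.*

All proofs are in the Appendix.

## Proposed Construction

We begin with a criterion under which walk counts lose information. We then build graphs on which each layer evaluates a set of gates and erases their inputs. The depth bounds and the complexity result follow from this simulation.

### Hiding the Root

**Lemma 2.** *Let $F$ be a colored graph in which some node is adjacent to all others, and let $M=A_F+I$. Let $\chi$ equal $+1$ on one color, $-1$ on a second color, and $0$ elsewhere. If $M\operatorname{diag}(\chi)M=0$, then exchanging the two colors preserves the walk profile of $F$.*

The condition says that the two colors are equally frequent in every intersection $N[y]\cap N[z]$.

For a first application, take a clique on $\{0,1\}^3$. Add three pairwise nonadjacent nodes $y_1,y_2,y_3$, and join $y_i$ to the clique nodes $x$ with $x_i=1$. In the graph $J$, the clique nodes of odd parity have label 1. In $J'$, those of even parity have label 1. All other labels are 0.

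**Proposition 1.** *One round of 1-WL distinguishes $J$ and $J'$. No KerGNN does, for either kernel and any $P$.*

### Gate Graphs

**Definition 2** (Gate system). *A gate system consists of a finite set of* cells *and a family of* gates. *A gate is a triple $e=(X_{e,1},X_{e,2},X_{e,3})$ of distinct cells, and triples may be repeated. A set $S_0$ of cells evolves by*

$$
S_{t+1}=\{X:\ \text{some gate consists of }X\text{ and two cells of }S_t\}.
$$

A cell of $S_t$ need not stay in $S_{t+1}$.

Suppose that every cell lies in at most $k$ gates, and give each gate a sign $\tau_e\in\{\pm1\}$. Put $\tau_{e,1}=\tau_e$ and $\tau_{e,2}=\tau_{e,3}=1$. We turn these data into a graph $G(\tau)$.

**The double star.** Let $\Gamma$ be the six-node tree with two adjacent centers, each carrying two leaves. Let $s=+1$ on the leaves and $s=-1$ on the centers. Then

$$
\sum_{r'\in N_\Gamma[r]}s(r')=0\quad\text{for every }r,\qquad\qquad\sum_r s(r)=2. \tag{1}
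$$

The first identity will erase colors, and the second will let gates create them.

**Blocks and gadgets.** Each cell is divided into *blocks*. Each gate $e$ has a number of *gadgets*. A gadget of $e$ consists of 18 blocks, one for each *side* $i\in\mathbb Z_3$ and *role* $r\in V(\Gamma)$. Its blocks on side $i$ belong to $X_{e,i}$.

**Lemma 3.** *Blocks and gadgets can be chosen in polynomial time for fixed $k$, with a number of blocks per cell that depends only on $k$, so that:*

*a) every block of $X_{e,i}$ lies in exactly six gadgets of $e$, once in each role;*

*b) two distinct blocks lie in at most one common gadget, and three blocks that pairwise lie in common gadgets all lie in one gadget.*

**Nodes.** A node $x$ of a block $B$ is a choice of a sign $\chi(x)\in\{\pm1\}$ and of a *port* $\mathrm{out}_g(x)\in\{\pm1\}$ for every gadget $g$ containing $B$. If $g$ is a gadget of $e$ in which $B$ has side $i$ and role $r$, a second port is defined by

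$$
\mathrm{in}_g(x)\,\mathrm{out}_g(x)=\chi(x)\,s(r)\,\tau_{e,i}. \tag{2}
$$

All blocks of a cell $X$ have the same size $n_X\le2^{6k+1}$. We identify a cell with the set of nodes in its blocks.

**Edges.** There are three kinds.

1. Every block is a clique.
2. Two blocks on the same side of a gadget are completely joined if their roles are adjacent in $\Gamma$.
3. A node $x$ on side $i$ of $g$ and a node $y$ on side $i+1$ of $g$ are adjacent if $\mathrm{out}_g(x)=\mathrm{in}_g(y)$.

For fixed $k$, the graph has bounded degree and its size is linear in the number of cells.

### Simulation by KerGNN Layers

For a set $S$ of cells, let $c_S$ color a node $x\in X$ by $(X,\chi(x))$ if $X\in S$, and by $X$ otherwise. The next lemma limits what any layer can learn. Its hypothesis does not depend on whether $X\in S$.

**Lemma 4** (Forgetting). *Let $x\in G(\tau)$ and $x'\in G(\tau')$ lie in the same cell $X$. Suppose that $\tau_e\chi(x)=\tau'_e\chi(x')$ for every gate $e$ that consists of $X$ and two cells of $S$. Then the subgraphs of $x$ and $x'$, colored by $c_S$, have the same walk profile.*

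Conversely, walks of length one evaluate the gates. For a real function $f$ on the nodes, let $Qf(x)$ be the sum of $f(y)f(z)$ over ordered pairs of adjacent nodes of $G_x$.

**Lemma 5** (Evaluation). *If $f=a_X\chi+b_X$ on each cell $X$, then $Qf=a'_X\chi+b'_X$ on each cell $X$, where*

$$
a'_X=2\sum_{e=\{X,Y,Z\}}\tau_e\,n_Yn_Z\,a_Ya_Z,\qquad b'_X=q_X(b)-\sum_Yd_{XY}\,a_Y^2 .
$$

*Here $d_{XY}=|N[x]\cap Y|$ for any $x\in X$. Neither $d_{XY}$ nor the quadratic form $q_X$ depends on $\tau$.*

Now fix $S_0$ and two distinct target cells $Y^*,Z^*$. Let $T$ be the first time at which both lie in $S_t$, with $T=\infty$ if there is none. Add a new cell $X^*$ and two copies of the gate $(X^*,Y^*,Z^*)$. Let $G^+$ be the gate graph with all signs positive. Let $G^-$ be the gate graph in which one of the two new gates, $e^*$, has sign $-1$. In both graphs, a node has label 1 if its cell is in $S_0$ and its sign is $+1$. All other labels are 0.

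**Lemma 6** (Simulation). *For either kernel and every $P\ge1$:*

*a) no KerGNN with at most $T$ layers distinguishes $G^+$ and $G^-$;*

*b) if $T<\infty$, a plain KerGNN with $T+2$ layers and $P+1$ two-node filters per layer distinguishes them;*

*c) 1-WL does not distinguish them.*

### Depth of KerGNNs

Simulating a binary counter gives the main result.

**Theorem 1.** *There are constants $\varepsilon>0$ and $\Delta_0$ such that, for every sufficiently large $n$, there are two $n$-node graphs with labels in $\{0,1\}$ and maximum degree at most $\Delta_0$ with the following properties. For either kernel and every $P\ge1$:*

*a) no KerGNN with at most $2^{\varepsilon n}$ layers distinguishes them;*

*b) some plain KerGNN with $P+1$ two-node filters per layer distinguishes them.*

*The pair can be chosen so that 1-WL never distinguishes it. It can also be chosen so that 1-WL distinguishes it in one round.*

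Counting partitions bounds the depth by $2^{O(n\log n)}$. The symmetry of the adjacency matrix gives a better bound for small degree.

**Theorem 2.** *Let $G$ and $G'$ have at most $n$ nodes each and maximum degree at most $\Delta\ge1$. Fix either kernel and $P\ge1$. If some KerGNN distinguishes the graphs, then one of depth $O\big(n^2\Delta\,(\Delta^2+1)^{2n}\big)$ does.*

Thus the worst-case depth is $2^{\Theta(n)}$ for every fixed degree bound $\Delta\ge\Delta_0$. The lower bound needs both the labels and the unmarked root.

**Proposition 2.** *In Theorem 2, depth $2n-1$ suffices if all labels are equal or if the labels are the degrees. It also suffices, for arbitrary labels, if the model is changed so that $\psi_t$ also receives $\phi_{t-1}(v)$.*

### Complexity Analysis

**Theorem 3.** *Fix either kernel and $P\ge1$. Deciding whether some KerGNN distinguishes two given graphs is PSPACE-complete, even for two labels and maximum degree bounded by an absolute constant. The problem is also PSPACE-hard for plain KerGNNs.*

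## Conclusion

Longer walks, larger filters and wider layers cannot bring the worst-case depth of KerGNNs below exponential. Passing each node its own previous feature makes that depth at most linear. For unbounded degree, the worst case of the unmarked model lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. We leave this gap open, as well as the case of subgraphs of larger radius.

## Appendix: Proofs

### Proof of Lemma 1

If $\phi_t$ is a function of $c_t$, then every kernel value at $v$ is a function of $c_{t+1}(v)$. By induction, $\phi_t$ is a function of $c_t$ in every network. Equal histograms therefore give equal sums.

Conversely, suppose that $\phi_t$ is the one-hot encoding of $c_t$. Take as filter a path on nodes $0,\dots,P$, with indeterminate edge weights $\beta_1,\dots,\beta_P$ and attributes $w_{j,\alpha}$. For $p\ge1$, the monomial $\beta_1\cdots\beta_p$ arises only from the two traversals of the nodes $0,\dots,p$.

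For the full kernel, the coefficient of $\beta_1\cdots\beta_p\prod_{j=0}^pw_{j,\alpha_j}$ is thus $2\lambda_p$ times the number of walks colored $\alpha_0\dots\alpha_p$. For the endpoint kernel, the coefficient of $\beta_1\cdots\beta_p\,w_{0,\alpha}w_{p,\alpha'}$ is $2\lambda_p$ times the number of length-$p$ walks from color $\alpha$ to color $\alpha'$. The terms without any $\beta_j$ give the color counts.

Distinct kernel profiles therefore give distinct polynomials. Only finitely many occur, so some choice of parameters gives them distinct values. Let $\psi_{t+1}$ map these values to the one-hot encoding of $c_{t+1}$. The resulting network reads out every histogram. ∎

### Proof of Lemma 2

Let $D_\alpha$ be the diagonal indicator matrix of color $\alpha$. The number of walks colored $\alpha_0\dots\alpha_p$ is $\mathbf 1^TD_{\alpha_0}A_FD_{\alpha_1}\cdots A_FD_{\alpha_p}\mathbf 1$.

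Substitute $A_F=M-I$ and simplify using $D_\alpha D_{\alpha'}=[\alpha=\alpha']D_\alpha$. This gives a linear combination of terms $\mathbf 1^TD_{\gamma_0}M\cdots MD_{\gamma_q}\mathbf 1$, and the expansion commutes with renaming colors.

If $z$ is adjacent to all other nodes, then $\mathbf 1=Me_z$. Each term is therefore the $(z,z)$ entry of $MD_{\gamma_0}M\cdots MD_{\gamma_q}M$. By hypothesis, $MD_\alpha M$ is the same for the two special colors. We can exchange their occurrences one at a time without changing the product. ∎

### Proof of Proposition 1

The only node of degree 10 is $111$. It has different labels in $J$ and $J'$, so one round of 1-WL distinguishes them.

Color the common underlying graph with three colors: odd clique nodes, even clique nodes, and the $y_i$. In the subgraph of a clique node, the clique nodes in any $N[y]\cap N[z]$ form a subcube defined by at most two conditions $x_i=1$. The subgraph of $y_i$ is complete, and its clique nodes form the subcube $x_i=1$. All these subcubes are balanced in parity.

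By Lemma 2, exchanging odd and even preserves the walk profile of every subgraph. This remains true after merging colors into the two labels. Hence $c_1$, and then every later $c_t$, agrees node by node on $J$ and $J'$. The label histograms agree as well, so Lemma 1 applies. ∎

### Proof of Lemma 3

Greedily choose numbers $\gamma(e)\in[3k]$ so that distinct gates sharing a cell get distinct numbers. Fix a bijection between $\mathbb Z_{18}$ and the side–role pairs. Let $\Omega=\mathbb Z_{18}^{[3k]\times\mathbb Z_{18}}$, and write $|\omega|\in\mathbb Z_{18}$ for the sum of the coordinates of $\omega\in\Omega$. The blocks of $X$ are the pairs $(X,\omega)$.

There is one gadget for every gate $e$, every $\sigma\in\mathbb Z_{18}$, and every line in $\Omega$ parallel to the coordinate axis $(\gamma(e),\sigma)$. We call this axis the *direction* of the gadget. Its block with side $i$ and role $r$ is $(X_{e,i},\omega)$, where $\omega$ is the unique point of the line such that $|\omega|+\sigma$ corresponds to $(i,r)$.

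Given $\omega$, $i$ and $r$, there is exactly one such $\sigma$, and it determines the line. This proves a).

Distinct gadgets that share a block have distinct directions, since the direction and the block determine $e$, $\sigma$ and the line. The indices $\omega$ of two distinct blocks of a gadget differ exactly in its direction. So two distinct blocks share at most one gadget.

Suppose that three blocks pairwise share gadgets but do not lie in one gadget. Then the three gadgets are distinct and have distinct directions. The three index differences are nonzero vectors on distinct axes and sum to zero, which is impossible. ∎

### The Subgraph of a Node

We use the following description in the next two proofs. Let $x$ lie in block $B$ of cell $X$. The subgraph $G_x$ consists of $B$ and one *petal* for each gadget $g$ containing $B$. If $B$ has side $i$ and role $r$ in $g$, the petal consists of:

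- the whole blocks on side $i$ whose roles are adjacent to $r$;
- the half $\mathrm{in}_g=\mathrm{out}_g(x)$ of each block on side $i+1$;
- the half $\mathrm{out}_g=\mathrm{in}_g(x)$ of each block on side $i-1$.

By Lemma 3b), the petals are disjoint and no edges join different petals. Every edge between distinct blocks within the union of $B$ and a petal comes from that petal's gadget.

Call a set of nodes *balanced* if $\chi$ sums to zero on it. By Equation (2), a subset of a block defined by at most two port conditions is balanced, unless the conditions fix both ports of one gadget.

### Proof of Lemma 4

**Step 1: an isomorphism.** Put $\theta=\chi(x)\chi(x')$. By Lemma 3a), we can match the gadgets at $x$ with those at $x'$ by gate and role. Consider matched gadgets $g,g'$ of a gate $e$, with $X$ on side $i$. Set

$$
m_i=\mathrm{out}_g(x)\,\mathrm{out}_{g'}(x'),\qquad m_{i-1}=\mathrm{in}_g(x)\,\mathrm{in}_{g'}(x'),
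$$

and leave $m_{i+1}\in\{\pm1\}$ free.

Map each petal block on side $j$ to the block of $g'$ with the same side and role. Use a bijection that multiplies the out-port by $m_j$ and the in-port by $m_{j-1}$. It exists because each of the four port pairs occurs equally often. By Equation (2), it multiplies $\chi$ by

$$
\theta_j=m_{j-1}m_j\,\tau_{e,j}\tau'_{e,j}.
$$

Equation (2) at $x$ and $x'$ gives $\theta_i=\theta$. Since $\theta_1\theta_2\theta_3=\tau_e\tau'_e$, we get $\theta_{i+1}\theta_{i-1}=\theta\,\tau_e\tau'_e$. Changing $m_{i+1}$ flips both $\theta_{i+1}$ and $\theta_{i-1}$.

If the other two cells of $e$ are both in $S$, the hypothesis makes this product $1$, and we choose $m_{i+1}$ so that both factors are $1$. Otherwise at most one of these cells is in $S$, and we make its factor $1$.

Map the block of $x$ to that of $x'$ by multiplying $\chi$ by $\theta$ and each $\mathrm{out}_g$ by the $m_i$ chosen for $g$. This multiplies $\mathrm{in}_g$ by the corresponding $m_{i-1}$.

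Together, these maps preserve the half-blocks and all three edge rules, so they form an isomorphism of the subgraphs. It preserves $c_S$, except that it exchanges the two colors of $X$ when $X\in S$ and $\theta=-1$.

**Step 2: the exchange is invisible.** By Lemma 2, it suffices to show that

$$
W=X\cap N[x]\cap N[y]\cap N[z]
$$

is balanced for all $y,z\in N[x]$.

The set $X\cap N[x]$ is a union of whole blocks. On each of them, membership in $N[y]$ always holds, never holds, or fixes one port. So $W$ is balanced block by block, unless $y$ and $z$ lie on sides $i+1$ and $i-1$ of one petal, in some order.

In that case, let $g$ be the gadget of the petal and $r$ the role of the block of $x$. Then $W$ consists of the nodes on side $i$ of $g$ whose role $r'$ is in $N_\Gamma[r]$ and whose two $g$-ports equal those of $x$. By Equation (2), such a node has sign $\chi(x)s(r)s(r')$. By Equation (1),

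$$
\sum_{u\in W}\chi(u)=\frac{n_X}{4}\,\chi(x)\,s(r)\sum_{r'\in N_\Gamma[r]}s(r')=0.\qquad∎
$$

### Proof of Lemma 5

Restrict $f$ to $G_x$, and let $M$ be the adjacency matrix of $G_x$ plus the identity. Then $Qf(x)=f^TMf-f^Tf$. Every block meets $G_x$ in a balanced set, so

$$
f^Tf=\sum_Yd_{XY}(a_Y^2+b_Y^2).
$$

Split $f^TMf$ by ordered pairs of blocks, including equal ones. Unless the two blocks lie on sides $i+1$ and $i-1$ of one petal, the corresponding part of $M$ is zero or the indicator of a product of two balanced sets. It contributes no term involving $a$.

Now take a petal of a gadget $g$ of $e=\{X,Y,Z\}$, where the block of $x$ has role $r$. Take a block of $Y$ with side $i+1$ and role $r'$, and a block of $Z$ with side $i-1$ and role $r''$. Within $G_x$, their adjacent pairs $(y,z)$ are those with $\mathrm{out}_g(y)=\mathrm{in}_g(z)=\xi$ for some $\xi=\pm1$. There are $n_Yn_Z/16$ pairs for each $\xi$, and Equation (2) gives

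$$
\chi(y)=\xi\,\mathrm{out}_g(x)\,s(r')\,\tau_{e,i+1},\qquad \chi(z)=\xi\,\mathrm{in}_g(x)\,s(r'')\,\tau_{e,i-1}.
$$

The terms linear in $a$ cancel in the sum over $\xi$. The term quadratic in $a$ is

$$
\frac{n_Yn_Z}{8}\,a_Ya_Z\,\tau_e\,\chi(x)\,s(r)s(r')s(r'').
$$

We sum over $r'$ and $r''$, over the six gadgets of $e$ at $x$, and over both orders of the pair. By Lemma 3a) and Equation (1), this replaces $s(r)s(r')s(r'')$ by $2\cdot2^3$, which gives $a'_X$.

The terms involving only $b$ form a quadratic form determined by the numbers of edges of $G_x$ between cells. By Lemma 4 with $S=\emptyset$, these numbers and the $d_{XY}$ depend neither on $x\in X$ nor on $\tau$. ∎

### Proof of Lemma 6

For $t<T$, each new gate has at most one cell in $S_t$. Hence the new gates do not change $S_0,\dots,S_T$, and none of these sets contains $X^*$.

**a)** We show by induction that $c_t$ is a function of $c_{S_t}$ on the union of $G^+$ and $G^-$, for $t\le T$. This holds for $t=0$.

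Let $t<T$, and let $x,x'\in X$ have the same color under $c_{S_{t+1}}$. If $X\notin S_{t+1}$, no gate consists of $X$ and two cells of $S_t$. If $X\in S_{t+1}$, then $\chi(x)=\chi(x')$, and every such gate differs from $e^*$ and so has sign $+1$ in both graphs. In either case Lemma 4 applies with $S=S_t$. With the induction hypothesis, it gives $c_{t+1}(x)=c_{t+1}(x')$.

The two graphs have the same histogram of $c_{S_t}$, so Lemma 1 proves a).

**b)** Suppose that $f=\langle w,\phi_t\rangle$. Take a filter consisting of one edge of weight $\beta$, with attribute $w$ at both ends. For either kernel, its value at $x$ is a polynomial in $\beta$ of degree at most $P$, with linear coefficient $2\lambda_1Qf(x)$. Using $P+1$ distinct values of $\beta$ and interpolating, we obtain $Qf=\langle w',\phi_{t+1}\rangle$ for a fixed vector $w'$.

Let $f_0$ be the indicator of label 1. We have built a plain network in which $f_t=Q^tf_0$ is a fixed linear function of $\phi_t$.

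Initially $a_X=b_X=1/2$ for $X\in S_0$, and all other coefficients vanish. By Lemma 5 and induction, for $t\le T$ the coefficients of $f_t$ agree in the two graphs. Moreover, $a$ is nonnegative with support exactly $S_t$.

At time $T+1$ all coefficients still agree, except $a_{X^*}$. The two new gates add up in $G^+$ and cancel in $G^-$, so $a_{X^*}$ is positive in $G^+$ and zero in $G^-$.

Since cells are balanced, the sum of $f_{T+2}$ over all nodes is $\sum_X|X|\,b'_X$. By Lemma 5, the sums for the two graphs differ by $a_{X^*}^2\sum_X|X|\,d_{XX^*}>0$, where $a_{X^*}$ is the value in $G^+$. Hence the readouts at layer $T+2$ differ.

**c)** For $x\in X$, the set $N[x]$ contains $d_{XY}/2$ nodes of each sign from each cell $Y$, in both graphs. So $c_{S_0}(x)$ determines the label of $x$ and its number of neighbors of each $c_{S_0}$-color. Every 1-WL coloring is therefore a function of $c_{S_0}$, whose histograms agree. ∎

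### Proof of Theorem 1

**From automata to gates.** A *ring automaton* has positions $i\in\mathbb Z_N$ with $N\ge3$, a finite alphabet $\Sigma$, and update rules

$$
z_i^{t+1}=\rho_i(z_{i-1}^t,z_i^t).
$$

It has a halting symbol $\bot$, and $\rho_i(u,v)=\bot$ whenever $u=\bot$ or $v=\bot$. Once $\bot$ appears, it eventually fills the ring and stays.

Take the cells $(i,u,\pi)\in\mathbb Z_N\times\Sigma\times\mathbb Z_2$. For all $i,u,v,\pi$, take the gate

$$
\big((i-1,u,\pi),\ (i,v,\pi),\ (i,\rho_i(u,v),\pi+1)\big).
$$

Each cell lies in at most $2|\Sigma|+|\Sigma|^2$ gates. Let $S_0=\{(i,z_i^0,0):i\in\mathbb Z_N\}$. Two cells of a gate have the same last coordinate only if they are its first two cells. By induction,

$$
S_t=\{(i,z_i^t,t\bmod2):i\in\mathbb Z_N\}.
$$

Choose the targets $Y^*=(0,\bot,0)$ and $Z^*=(1,\bot,0)$. Then $T$ is finite exactly when $\bot$ appears, and $T$ is at least the time of its first appearance. For fixed $\Sigma$, the graphs $G^\pm$ have $O(N)$ nodes and bounded degree.

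**A counter.** Let $\Sigma=\{0,1\}^2\cup\{\bot\}$, where a pair holds a bit and a carry. Position 0 starts at $(0,1)$ and all others at $(0,0)$. When no $\bot$ is involved, the rules are as follows.

- Position 0 keeps its symbol.
- A position $1\le i\le N-2$ with bit $u$, whose predecessor has carry $v$, becomes $(u\oplus v,\ u\wedge v)$.
- Position $N-1$ becomes $\bot$ if its predecessor has carry 1, and is otherwise unchanged.

Each position $1\le i\le N-2$ produces one carry for every two carries of its predecessor. So $\bot$ appears, but not before time $2^{N-2}$. Thus $2^{N-2}\le T<\infty$.

**The graphs.** Choose $N=\Theta(n)$ so that $G^\pm$ have at most $n-11$ nodes. Padding both to $n$ nodes with isolated nodes of label 0 gives a 1-WL-equivalent pair. It satisfies a) and b) by Lemma 6.

Alternatively, add $J$ to $G^+$ and $J'$ to $G^-$ before padding. By Proposition 1, these components contribute equally to every readout, so a) and b) still hold. The joint histograms of label and degree now differ, so 1-WL distinguishes the pair in one round. ∎

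### Proof of Theorem 2

Work in the disjoint union, which has $\nu\le2n$ nodes, and let $M$ be its adjacency matrix plus the identity. Let $U_t$ be the space of real functions constant on the classes of $c_t$, with orthogonal projection $\Pi_t$. The color $c_{t+1}(v)$ determines the counts of $c_t$-colors in $N[v]$, so $MU_t\subseteq U_{t+1}$. Call step $t$ *reversible* if also $MU_{t+1}\subseteq U_t$.

**Few steps are irreversible.** Let $E_t=\|M\Pi_t\|_F^2$, so that $0\le E_t\le\nu(\Delta+1)$. We have $M\Pi_t=\Pi_{t+1}M\Pi_t$, and transposing gives $E_t=\|\Pi_tM\Pi_{t+1}\|_F^2$. Therefore

$$
E_{t+1}-E_t=\|(I-\Pi_t)M\Pi_{t+1}\|_F^2\ge0 .
$$

If step $t$ is irreversible, some class $C$ of $c_{t+1}$ has $M\mathbf 1_C\notin U_t$. This integer vector has two different entries within one class of $c_t$, so its squared distance from $U_t$ is at least $1/2$. Hence $E_{t+1}-E_t\ge1/(2|C|)\ge1/(2\nu)$. There are thus at most $R=2\nu^2(\Delta+1)$ irreversible steps.

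**Reversible runs contain few partitions.** Put $V_t=U_t\cap\operatorname{im}M$. At a reversible step, $M$ maps $V_t$ into $V_{t+1}$ and $V_{t+1}$ into $V_t$. Since $M$ is symmetric, it is injective on its image, so both maps are onto. If steps $t$ and $t+1$ are reversible, then $V_{t+2}=MV_{t+1}=V_t$. So $V_t$ takes at most two values during a run of consecutive reversible steps.

Let $t$ be reversible. Write $v\approx v'$ if all functions in $V_t$ agree at $v$ and $v'$. The coloring $c_t$ refines this partition, because $V_t\subseteq U_t$. Also $M^2U_t\subseteq V_t$. So if $v\approx v'$ and $C$ is the $c_t$-class of $v'$, then

$$
(M^2\mathbf 1_C)(v)=(M^2\mathbf 1_C)(v')>0 .
$$

Thus $C$ has a node within distance two of $v$. Each class of $\approx$ therefore contains at most $\Delta^2+1$ colors. Given $V_t$, there are at most $(\Delta^2+1)^\nu$ possible partitions for $c_t$.

**Conclusion.** A run of more than $2(\Delta^2+1)^\nu$ reversible steps repeats a partition. So some partition repeats within $(R+1)\big(2(\Delta^2+1)^\nu+1\big)$ steps. Each partition determines the next, so no new partition appears afterwards. Whether the two histograms differ depends only on the partition, and Lemma 1 gives the bound. ∎

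### Proof of Proposition 2

If the labels are constant or are the degrees, then $c_1$ refines $c_0$, because $c_1(v)$ determines $|N[v]|$. A profile for a finer coloring determines the profile for a coarser one. By induction, $c_{t+1}$ refines $c_t$ for all $t$.

If $\psi_t$ also receives $\phi_{t-1}(v)$, the proof of Lemma 1 applies with $c_t(v)$ included in $c_{t+1}(v)$. Again each coloring refines the previous one.

In both cases the partition of at most $2n$ nodes is stable after $2n-1$ steps. ∎

### Proof of Theorem 3

For fixed $P$, the partition of $c_{t+1}$ can be computed from that of $c_t$ in polynomial time. There are at most $\nu^\nu$ partitions of the $\nu$ nodes. We iterate that many times and compare the histograms, storing only the current partition and a counter. By Lemma 1, the problem is in PSPACE.

For hardness, fix a deterministic Turing machine that decides a PSPACE-complete language within the space of its input and two end markers. Such a machine exists by padding. Write its configuration around a ring, over a fixed alphabet $\Lambda$ that also records the head and the state. One step of the machine is then a local rule $\delta:\Lambda^3\to\Lambda$.

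Define a ring automaton with alphabet $\Lambda\cup\Lambda^2\cup\{\bot\}$ by

$$
\rho(u,v)=(u,v),\qquad \rho\big((u,v),(v,w)\big)=\delta(u,v,w)\qquad(u,v,w\in\Lambda).
$$

Replace the second output by $\bot$ when it contains the accepting state. Define $\rho$ arbitrarily on the remaining pairs that do not contain $\bot$. Two steps of the automaton perform one step of the machine and rotate the ring by one position. So $\bot$ appears exactly when the machine accepts.

The construction in the proof of Theorem 1 produces, in polynomial time, two graphs of bounded degree with two labels. By Lemma 6, a plain KerGNN distinguishes them if the machine accepts, and no KerGNN distinguishes them otherwise. ∎
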